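# Network Lifetime Under Event-Driven Optimization With Bounded Local Interactions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The lifetime of a battery-powered network is set by its busiest node. We consider $N$ nodes on a graph of bounded degree that minimize a sum of smooth, possibly nonconvex node and edge terms. The terms are nonnegative and initially bounded, and the edge terms have bounded gradients. The goal is a state in which every partial gradient has norm at most $\varepsilon$. We show that a threshold scheme reaches it, under arbitrary finite delays, with $O(\varepsilon^{-2}\sum_j(1-c\varepsilon)^{d(i,j)})$ transmissions by node $i$, where $d$ is the graph distance. For high-dimensional states and boundedly many gradient queries of bounded range, we prove a worst-case lower bound of the same form, with different constants, for every protocol and every node of every such graph. In this model, a lifetime independent of $N$ is therefore achievable at all accuracies exactly on networks of subexponential growth. On large square grids the optimal load is $\Theta(\varepsilon^{-4})$, whereas time-driven protocols need $\Omega(N^{1-\kappa})$, for any $\kappa>0$ and small enough $\varepsilon$. For planar coverage control with exponential sensing, no obstacles and negligible delays, we obtain $O(\varepsilon^{-4})$ broadcasts per sensor, for any number of sensors and any initial placement.**

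***Index Terms*—Asynchronous optimization, coverage control, event-driven communication, lower bounds, network lifetime.**

## I. Introduction

Event-driven communication is used in cooperative optimization chiefly to save batteries, since the radio dominates the consumption of a small stationary device [1]. Zhong and Cassandras [2] proved that a distributed gradient method still converges if a node reports its state only when the others' estimate of it has become poor. Their simulations showed large savings, and they proposed the method as a way to prolong the life of a network. They also pointed out that the savings are not guaranteed.

A guarantee on lifetime needs more than a bound on total traffic. Batteries cannot be pooled, so what matters is the *load* of each node, that is, the number of its own transmissions. Suppose that the objective is a sum of local terms, with an initial value of order $N$. The usual descent argument bounds the number of steps needed for accuracy $\varepsilon$ by $O(N/\varepsilon^2)$, but it does not prevent a constant fraction of them from falling on one node. This raises three questions. Can the load of every node be kept independent of $N$? On which networks? Is event-driven communication needed to do it?

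In this paper we answer these questions for smooth nonconvex objectives with bounded interaction forces between neighbors (Assumption 1). The answer is expressed through the discounted volume

$$V_i(\gamma)=\sum_{j=1}^N(1-\gamma)^{d(i,j)}. \tag{1}$$

We show that the optimal worst-case load $M_i(\varepsilon)$ of node $i$ satisfies, for small $\varepsilon$,

$$c\,\varepsilon^{-2}V_i(C\varepsilon)\;\le\;M_i(\varepsilon)\;\le\;C\,\varepsilon^{-2}V_i(c\varepsilon), \tag{2}$$

where $c,C>0$ depend only on the maximum degree.

One scheme attains the upper bound at all nodes simultaneously. It needs no bound on delays or on relative update rates. The lower bound holds even for randomized protocols with a common clock and instantaneous network-wide messages of unlimited size. It assumes that the objective is accessed through boundedly many queries in a bounded region, and that the state dimension is large. Bounds of the same form, with $\varepsilon^{-1}$ in place of $\varepsilon^{-2}$, hold for the distance that a node travels.

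On a large square grid, (2) gives $\Theta(\varepsilon^{-4})$. We prove that, in the same model, any schedule fixed in advance has a load nearly linear in $N$ on this grid.

In the second part of the paper we turn to the coverage problem of [2], where sensors move and have no fixed neighbors. For exponential sensing without obstacles or delays, a modified scheme lets each sensor broadcast only $O(\varepsilon^{-4})$ times.

Earlier work on event-triggered optimization and coverage establishes convergence, excludes Zeno behavior, or preserves the rate of an underlying iteration [3]–[8]. The analysis in [9] bounds the uploads of a worker by a fraction of the number of iterations. We are not aware of an earlier characterization of the optimal load of an individual node.

The closest precedent for our upper bound lies in majority dynamics. Building on [10], [11], Tamuz and Tessler [12] bound the number of opinion changes of an agent by a sum like (1), using an exponentially weighted Lyapunov function. We borrow this device. Local energy balances for dissipative equations are studied in [13]. Balliu *et al.* [14] solve potential problems with finitely many labels in polylogarithmically many rounds on all bounded-degree graphs; by (2), this does not extend to high-dimensional states accessed through gradients. Our lower bounds use chains of randomly hidden directions [15], [16], split among nodes as in [17]. The main new construction is a supply network that carries the initial energy of distant nodes to one chosen edge and forces it to be spent there.

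Section II describes the framework and the scheme, and Section III bounds the load. Section IV proves the lower bounds. Section V treats coverage control, and Section VI concludes.

## II. Asynchronous Event-Driven Optimization Framework

Let $\mathcal G$ be a connected graph with $N\ge2$ nodes, edge set $\mathcal E$, and degrees at most $\Delta$. Node $i$ controls a state $s_i\in\mathbb R^n$, and $\mathbf s=(s_1,\dots,s_N)$. All norms are Euclidean. The common objective is

$$H(\mathbf s)=\sum_{i=1}^N h_i(s_i)+\sum_{\{i,j\}\in\mathcal E}h_{ij}(s_i,s_j). \tag{3}$$

Node $i$ can evaluate $\nabla_iH$, which depends only on its own state and those of its neighbors. For $0<\varepsilon\le1$, a state is *$\varepsilon$-stationary* if $\|\nabla_iH(\mathbf s)\|\le\varepsilon$ for every $i$. This criterion asks the same of each node whatever the size of the network.

As in the static estimation scheme of [2], node $i$ keeps a vector $\mathbf s^i$ that holds its own state and the latest state received from each neighbor. Neighbors know each other's initial states. A node is *ready* if all its broadcasts have been acknowledged by all its neighbors. Put

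$$\delta=\frac{\varepsilon}{6(\Delta+1)}.$$

The scheme consists of two rules.

1. At an update event, a ready node $i$ evaluates $g_i=\nabla_iH(\mathbf s^i)$. If $\|g_i\|>\varepsilon$, it takes the *step*
$$s_i\leftarrow s_i-\delta\,g_i/\|g_i\| \tag{4}$$
and broadcasts $s_i$ to its neighbors. Otherwise it neither moves nor transmits.
2. A node that receives a state stores it and sends an acknowledgment.

Broadcasts and acknowledgments both count as transmissions. Neighbors may move at the same time, and we list simultaneous steps in an arbitrary order. Since a node has at most one unacknowledged step,

$$\|s^i_j-s_j\|\le\delta\quad\text{at all times, for all }\{i,j\}\in\mathcal E. \tag{5}$$

Unlike the threshold in [2], ours is absolute, and it suppresses motion as well as communication. Every step therefore dissipates a definite amount of the objective. This is what prevents distant parts of the network from keeping a node busy.

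## III. Lifetime Analysis

We make two assumptions.

*Assumption 1:*

(a) Every term in (3) is nonnegative and has a 1-Lipschitz gradient.

(b) Every term is at most 1 at the initial state $\mathbf s(0)$.

(c) Every edge term satisfies $\|\nabla h_{ij}\|\le1$ everywhere.

Other constants reduce to these on scaling $H$. Part (c) holds for saturating attraction potentials, robust losses and phase couplings such as $1-\cos(s_i-s_j)$, after scaling. It excludes globally quadratic couplings.

*Assumption 2:* Every message arrives after a finite delay. Every node has infinitely many update events, and finitely many in any bounded time interval.

*Theorem 1:* Under Assumptions 1 and 2, the scheme stops moving and transmitting at an $\varepsilon$-stationary state. With $\gamma=\varepsilon/(4\Delta)$, every node $o$ transmits at most

$$8(\Delta+1)(\Delta+2)\,\varepsilon^{-2}V_o(\gamma)$$

times and travels a distance of at most $(\Delta+2)\,\varepsilon^{-1}V_o(\gamma)$.

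*Proof:* Fix $o$. Put $w_i=(1-\gamma)^{d(o,i)}$ and $w_{ij}=\min\{w_i,w_j\}$, and let

$$U(\mathbf s)=\sum_iw_ih_i(s_i)+\sum_{\{i,j\}\in\mathcal E}w_{ij}h_{ij}(s_i,s_j).$$

Then $U\ge0$ and $U(\mathbf s(0))\le(1+\Delta/2)V_o(\gamma)$.

Consider a step $u=-\delta g_i/\|g_i\|$ of node $i$, taken when the true state is $\mathbf s$. A term $h$ that contains $s_i$ involves at most one other node. By Assumption 1(a) and (5), it changes by at most

$$\langle u,\nabla_ih(\mathbf s)\rangle+\tfrac12\delta^2\le\langle u,\nabla_ih(\mathbf s^i)\rangle+\tfrac32\delta^2 .$$

There are at most $\Delta+1$ such terms, and their partial gradients at $\mathbf s^i$ add up to $g_i$. Also $(1-\gamma)w_i\le w_{ij}\le w_i$. Using Assumption 1(c), the change in $U$ is at most

$$w_i\left(-\delta\|g_i\|+\gamma\Delta\delta+\tfrac32(\Delta+1)\delta^2\right)\le-\tfrac12w_i\delta\varepsilon . \tag{6}$$

Let $m_j$ be the total number of steps of node $j$. Summing (6) over all steps gives

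$$\sum_jw_jm_j\le\frac{(\Delta+2)V_o(\gamma)}{\delta\varepsilon}. \tag{7}$$

Node $o$ travels $\delta m_o$, and $w_o=1$. It transmits once for each of its own steps and once for each step of a neighbor. Its neighbors have weight $1-\gamma\ge3/4$. Both bounds now follow from (7).

By (7), there are finitely many steps. After all messages have arrived, every node is ready and has exact estimates. It takes no step at its next update event, so $\|\nabla_iH(\mathbf s)\|\le\varepsilon$. ■

The accuracy need not be chosen in advance. A designated node can run the scheme in stages with $\varepsilon=1,\frac12,\frac14,\dots$, starting each stage by flooding; messages carry the stage number. It detects the end of a stage by the algorithm of Dijkstra and Scholten [18], which informs the initiator of a diffusing computation of its termination at the cost of one signal per message received.

*Corollary 1:* Under Assumptions 1 and 2, the stage with parameter $\varepsilon=2^{-r}$ ends at an $\varepsilon$-stationary state. By then, node $o$ has transmitted at most $C\varepsilon^{-2}V_o(\varepsilon/(4\Delta))$ times, where $C$ depends only on $\Delta$.

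*Proof:* Use $\gamma=\varepsilon/(4\Delta)$ for all stages up to this one. In an earlier stage, (6) holds with that stage's larger step and threshold. Hence (7) bounds the steps of all these stages together. A node receives $\Delta$ or fewer acknowledgments per step and $\Delta$ or fewer flooding messages per stage, and there are $r+1\le\varepsilon^{-2}$ stages. The signals therefore change only the constant. ■

### A. Optimization in a Changing Environment

Suppose that, at isolated times, terms are replaced by others satisfying Assumption 1(a) and (c), and that nodes always evaluate the current terms. Let $E_j(t)$ be the sum of the upward jumps that these replacements cause, up to time $t$, in the values of the terms containing $s_j$.

*Corollary 2:* With $\gamma=\varepsilon/(4\Delta)$, the number of transmissions of node $o$ up to time $t$ is at most

$$8(\Delta+1)\,\varepsilon^{-2}\sum_j(1-\gamma)^{d(o,j)}\bigl(\Delta+2+2E_j(t)\bigr).$$

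*Proof:* The replacements raise $U$ by at most $\sum_jw_jE_j(t)$ in total. Add this amount to $U(\mathbf s(0))$ in deriving (7). ■

## IV. Lower Bounds for Arbitrary Protocols

We now give the nodes much more power than the scheme uses. A *protocol* may depend on $\mathcal G$, $\varepsilon$ and $n$. It runs in synchronous slots from $\mathbf s(0)=0$, and the nodes share a random seed.

In each slot, node $i$ may make finitely many *queries*. In a query it chooses any point $\mathbf s$ and learns $H(\mathbf s)$ and $\nabla_iH(\mathbf s)$. It may then transmit one arbitrary message, which all nodes hear at the end of the slot. All decisions are measurable functions of the seed and of what the node has observed, including the silence of others. Each node eventually declares its final state.

A *$(Q,\Lambda)$-protocol* makes at most $Q$ queries in total, and its query points and declared states have norm at most $\Lambda$. It is *correct* if, for every $H$ satisfying Assumption 1, the declared state is $\varepsilon$-stationary with probability at least $2/3$. It is *time-driven* if the slots in which each node transmits are determined by the seed alone.

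Let $M_i(\varepsilon)$ be the least $M$ with the following property: for some $Q$ and $\Lambda$, there is in every dimension $n$ a correct $(Q,\Lambda)$-protocol in which node $i$ never transmits more than $M$ times.

The scheme of Section II gives such a protocol. Let every node update in every slot; then (5) holds without acknowledgments. Inequality (6) with unit weights shows that the scheme stops within $O(N/\varepsilon^2)$ slots, so $Q$ and $\Lambda$ do not depend on $n$. This proves the upper bound in (2).

### A. Objectives That Force a Sequence of Transmissions

Let $i_1,\dots,i_K$ be nodes with $i_t\ne i_{t+1}$. For each $t$, reserve a separate block $x_t\in\mathbb R^\nu$ in the state of node $i_t$, and write $y$ for all remaining coordinates. Let $v_1,\dots,v_K$ be independent uniformly distributed unit vectors in $\mathbb R^\nu$, and put $z_t=\langle v_t,x_t\rangle$.

*Lemma 1:* Let $H(\mathbf s)=F(z,y)$ for a fixed continuously differentiable $F$, and let $b>0$. Suppose that, for $t\ge2$,

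$$\partial F/\partial z_t=0\quad\text{whenever } |z_{t-1}|\le b\text{ and }|z_t|\le b. \tag{8}$$

Put $Q'=Q+N$, and let $\nu\ge\max\{Q',\,12KQ'\Lambda^2/b^2\}$. For any $(Q,\Lambda)$-protocol, with probability at least $11/12$, one of the following holds:

- the declared state has $|z_K|\le b$;
- there are slots $\tau_1<\dots<\tau_{K-1}$ such that $i_t$ transmits in slot $\tau_t$ for each $t<K$.

*Proof:* Treat each node's declaration as one more query, with the other states set to zero. Order queries by slot, then by node, then in the order the node makes them. Define a counter $q$, initially 0. While $q<K$, it increases by one at the end of each slot in which $i_{q+1}$ transmits.

Call a query by node $i$ *premature for $t$* if $|z_t|>b$ and either $q\le t-2$, or $q=t-1$ and $i\ne i_t$. If no query is premature, then either $q$ reaches $K-1$ or the declared state has $|z_K|\le b$. Let $A_t$ be the event that a premature query occurs and the first one is premature for $t$. It suffices to show that $\Pr(A_t)\le1/(12K)$.

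Fix $t$, the seed, and all $v_r$ with $r\ne t$. Define an auxiliary run of the protocol with two changes. First, the block $x_t$ of every gradient returned to $i_t$ is replaced by zero. Second, as soon as $q=t-1$, node $i_t$ stops querying and transmitting. We halt this run if it attempts to exceed the limits $Q'$ or $\Lambda$. Its answers depend on $v_t$ only through the numbers $\langle v_t,x_t\rangle$ at the query points.

On $A_t$, the auxiliary run also makes the first premature query of the true run. To see this, note that $q\le t-1$ up to that query, and consider two periods.

- While $q\le t-2$, the earlier queries of $i_t$ are not premature and $i_t\neq i_{t-1}$. They therefore satisfy $|z_{t-1}|,|z_t|\le b$. By (8), the first change alters no answer.
- While $q=t-1$, node $i_t$ has been silent in every completed slot of this period, since otherwise $q$ would have reached $t$. The second change therefore affects no other node. A query that is premature for $t$ in this period is made by another node.

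The auxiliary run makes at most $Q'$ adaptive linear measurements of $v_t$, with vectors of norm at most $\Lambda$. Orthonormalize these vectors successively, and extend the list to $e_1,\dots,e_{Q'}$. Each $e_k$ is determined by the preceding numbers $\langle v_t,e_j\rangle$. Given those numbers, the component of $v_t$ orthogonal to $e_1,\dots,e_{k-1}$ is rotationally symmetric. Hence the numbers $\langle v_t,e_k\rangle$ are distributed as the first $Q'$ coordinates of a uniform unit vector, and the sum of their squares has mean $Q'/\nu$.

A measurement exceeding $b$ in absolute value requires this sum to exceed $b^2/\Lambda^2$. Markov's inequality gives $\Pr(A_t)\le Q'\Lambda^2/(b^2\nu)\le1/(12K)$. ■

We next build a chain that is not stationary as long as $z_K$ is small. Fix three smooth functions on $\mathbb R$ whose derivatives have compact support:

- $\chi$ takes values in $[0,1]$, vanishes on $[-1,1]$, and equals 1 outside $(-2,2)$;
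- $\phi$ satisfies $|\phi|\le2$, and $\phi(z)=z$ on $[-1,1]$;
- $\theta$ satisfies $|\theta|\le2$ and $0\le\theta'\le1$, vanishes on $[-\frac12,\frac12]$, and has $\theta'(z)=1$ for $1\le|z|\le2$.

With the convention $\chi(z_0)=1$, let

$$\omega_t(z)=\chi(z_{t-1})\bigl(1-\chi(z_t)\bigr)\bigl(2-\phi(z_t)\bigr),\qquad W(z)=\sum_{t=1}^K\omega_t(z).$$

Then $W\ge0$ and $W(0)=2$. The partial derivatives of $W$ are bounded, and its Hessian is tridiagonal with bounded entries, uniformly in $K$. Fix an absolute constant $B$ such that $|\partial_tW|\le B/2-1$. Both $\partial_tW(z)$ and $\theta'(z_t)$ vanish when $t\ge2$ and $|z_{t-1}|,|z_t|\le\frac12$. This will give (8) in each construction.

*Lemma 2:* Suppose that $|z_K|\le1$, that $\pi_1,\dots,\pi_K\ge\frac12$, and that $\frac1{2\sqrt{1+W(z)}}\le\lambda\le1$. Put

$$G_t=\lambda\,\partial_tW(z)-B\pi_t\theta'(z_t).$$

Then $\|G\|\ge\frac14$. If $\lambda=1$, then $|G_t|\ge1$ for some $t$.

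*Proof:* If $1\le|z_t|\le2$ for some $t$, then $G_t\le(B/2-1)-B/2=-1$.

Otherwise $\chi(z_t)\in\{0,1\}$ and $\chi'(z_t)=0$ for all $t$. The set

$$\mathcal T=\{t:\chi(z_{t-1})=1,\ \chi(z_t)=0\}$$

is nonempty, because $\chi(z_K)=0$. For $t\in\mathcal T$ we have $|z_t|<1$, so $\omega_t\le3$, $\partial_tW=-1$ and $G_t\le-\lambda$. For $t\notin\mathcal T$ we have $\omega_t=0$. Hence

$$\|G\|^2\ge\frac{|\mathcal T|}{4(1+3|\mathcal T|)}\ge\frac1{16}.\qquad■$$

### B. The Load That No Protocol Can Avoid

A node's own terms can pay for only $O(\varepsilon^{-2})$ links of a chain. To force more, we collect energy from the whole graph.

Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(r)=\min\{1,\max\{0,r\}\}$. Let $0<\eta\le\frac18$ and $\beta=1-4\eta$. Fix a root $o$ and a shortest-path tree rooted at $o$, with parent map $p$. For each $j\ne o$, introduce a scalar $y_j$ owned by $j$ and a scalar $\bar y_j$ owned by $p(j)$. They represent the amounts sent and received along a tree edge. Put $I_j=\sum_{k:\,p(k)=j}\bar y_k$. The *supply network* rooted at $o$ is

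$$S_o=\sum_{j\ne o}\bigl[\psi(4+I_j-y_j)+\psi(\beta y_j-\bar y_j)\bigr]. \tag{9}$$

*Lemma 3:* Let $f$ be a differentiable function of $I_o$ and of variables that do not occur in (9), and let $\pi_o=\partial f/\partial I_o$. At any $\eta$-stationary state of $S_o+f$ with $\pi_o\le\frac12$,

$$1+I_o\ge V_o(4\eta).$$

*Proof:* For $j\ne o$, put $\pi_j=\psi'(4+I_j-y_j)$ and $\rho_j=\psi'(\beta y_j-\bar y_j)$. Stationarity in $\bar y_j$ and in $y_j$ gives

$$\rho_j\le\pi_{p(j)}+\eta,\qquad\pi_j\le\beta\rho_j+\eta .$$

If $\pi_{p(j)}\le\frac12$, then $\rho_j\le\frac12+\eta<1$ and $\pi_j\le\frac12-4\eta^2$. By induction from the root, $\pi_j\le\frac12$ and $\rho_j<1$ for all $j\neq o$. Thus every argument of $\psi$ in (9) is less than 1. Since $\beta\ge\frac12$,

$$\bar y_j\ge\beta(3+I_j)-1\ge\beta(1+I_j).$$

It follows that $1+I_j\ge1+\beta\sum_{k:\,p(k)=j}(1+I_k)$ for every node $j$. Induction from the leaves gives $1+I_o\ge\sum_j\beta^{d(o,j)}$. ■

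*Theorem 2:* There are $c,C,\varepsilon_0>0$, depending only on $\Delta$, such that the following hold for every $\mathcal G$, every node $i$ and every $\varepsilon\le\varepsilon_0$.

(a) For $n\ge\Delta+1$, there is a convex $H$ satisfying Assumption 1 whose $\varepsilon$-stationary states all have $\|s_i-s_i(0)\|\ge c\,\varepsilon^{-1}V_i(C\varepsilon)$.

(b) Given $Q$ and $\Lambda$, let $n$ be sufficiently large. For every correct $(Q,\Lambda)$-protocol, there is an $H$ satisfying Assumption 1 on which, with probability at least $1/2$, node $i$ transmits at least $c\,\varepsilon^{-2}V_i(C\varepsilon)$ times.

*Proof:* In both parts we construct a function $\tilde H$ that satisfies Assumption 1 with each constant 1 replaced by some $C_0$ depending only on $\Delta$. We then take $H=\tilde H/C_0$ and $\eta=C_0\varepsilon$. The $\varepsilon$-stationary states of $H$ are the $\eta$-stationary states of $\tilde H$.

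The first summand in (9) is a node term and the second is an edge term. Both are nonnegative, and their initial values, gradients and smoothness constants are bounded in terms of $\Delta$.

*(a)* Give node $i$ one more scalar $y_i$, and take

$$\tilde H=S_i+\psi(2+I_i-3\eta y_i).$$

Stationarity in $y_i$ gives $\pi_i\le\frac13$, so $2+I_i-3\eta y_i\le\frac13$. By Lemma 3, $y_i\ge V_i(4\eta)/(3\eta)$.

*(b)* Let $i'$ be a neighbor of $i$, and put

$$V=\min\{V_i(4\eta),V_{i'}(4\eta)\},\qquad a=6\eta,\qquad K=2\left\lfloor\frac{V}{8Ba^2}\right\rfloor .$$

Then $V\ge1$ and $V\ge\beta V_i(4\eta)\ge V_i(4\eta)/2$. Choose $\varepsilon_0$ so that $8Ba^2\le1$. Let $i_t=i$ for odd $t$ and $i_t=i'$ for even $t$. Using two supply networks with disjoint variables, define

$$\tilde H=a^2\sqrt{1+W(z/a)}+\sum_{o\in\{i,i'\}}\left[S_o+V\psi\!\left(\frac{1+I_o-P_o}{V}\right)\right], \tag{10}$$

where $I_o$ refers to the network rooted at $o$, and

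$$P_o=Ba^2\sum_{t:\,i_t=o}\theta(z_t/a).$$

Note that $|P_o|\le2Ba^2K\le V/2$.

We first check Assumption 1. The map from the blocks $x_t$ to $z$ has orthonormal rows, so we may work in $z$. The Hessian of $W$ has norm at most an absolute constant $L$. Since $W\ge0$, this implies $\|\nabla W\|^2\le2LW$. Hence $\sqrt{1+W}$ has a bounded gradient and a bounded Hessian, uniformly in $K$. As $a\le1$, the same holds for the first term of (10). This term belongs to the edge $\{i,i'\}$ and has initial value $\sqrt3a^2$.

The last term of (10) is a node term of $o$, with initial value at most $\frac12$. Put $r=1+I_o-P_o$. The Hessian of $r$ has norm at most $B\max|\theta''|$, and

$$\|\nabla r\|^2\le\Delta+B^2a^2K\le\Delta+BV/4 .$$

The gradient $\psi'(r/V)\nabla r$ of this term is therefore Lipschitz with constant at most $\Delta+B/4+B\max|\theta''|$. Each node or edge carries at most three of the terms listed, so $C_0$ exists.

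Now consider an $\eta$-stationary state of $\tilde H$. For $o\in\{i,i'\}$, put $\pi_o=\psi'((1+I_o-P_o)/V)$. If $\pi_o<\frac12$, Lemma 3 gives $1+I_o-P_o\ge V/2$, and hence $\pi_o\ge\frac12$, a contradiction. So $\pi_i,\pi_{i'}\ge\frac12$.

The gradient of $\tilde H$ in the block $x_t$ is $aG_tv_t$. Here $G$ is the vector of Lemma 2 at the point $z/a$, with weights $\pi_{i_t}$ and $\lambda=1/(2\sqrt{1+W(z/a)})$. If $|z_K|\le a$, one of the nodes $i,i'$ would have a partial gradient of norm at least $a/(4\sqrt2)>\eta$. Thus every $\eta$-stationary state has $|z_K|>a$.

Condition (8) holds with $b=a/2$. Take $n$ large enough to hold the blocks required by Lemma 1. With probability at least $\frac23-\frac1{12}$, the nodes $i_1,\dots,i_{K-1}$ then transmit in this order. In that case node $i$ transmits at least

$$\frac K2\ge\frac V{16Ba^2}\ge\frac{V_i(4\eta)}{32Ba^2}$$

times. By averaging, some fixed choice of $v_1,\dots,v_K$ gives this event probability at least $1/2$. ■

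This completes the proof of (2). A family of graphs has *subexponential growth* if the largest size $b(r)$ of a ball of radius $r$ in the family satisfies $b(r)^{1/r}\to1$.

*Corollary 3:* Consider a family of connected graphs with degrees at most $\Delta$.

(a) The loads $M_i(\varepsilon)$ are uniformly bounded over the family for each $\varepsilon$ if and only if the family has subexponential growth.

(b) On a $k$-dimensional grid with all sides at least $1/\varepsilon$, where $\varepsilon\le\varepsilon_0$, we have $M_i(\varepsilon)=\Theta(\varepsilon^{-k-2})$.

(c) If the diameter is $O(\log N)$, as for expanders and balanced trees, and $\varepsilon\le\varepsilon_0$, then $M_i(\varepsilon)\ge c\,\varepsilon^{-2}N^{1-O(\varepsilon)}$.

*Proof:* For every $r$,

$$b(r)(1-\gamma)^r\le\sup_{\mathcal G,i}V_i(\gamma)\le\sum_{l\ge0}b(l)(1-\gamma)^l .$$

Together with (2), this gives (a). On a grid, $V_i(\gamma)$ is a product of $k$ one-dimensional sums. Each is of order $1/\varepsilon$ when $\gamma$ is of order $\varepsilon$, which gives (b). For (c), use $V_i(\gamma)\ge N(1-\gamma)^{\operatorname{diam}\mathcal G}$. ■

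### C. Time-Driven Communication

A time-driven protocol can achieve load $O(N/\varepsilon^2)$ by running our scheme with all nodes transmitting in every slot. On a square grid, no schedule does much better.

*Theorem 3:* For every $\kappa>0$ there are $c,\varepsilon_0,N_0>0$ with the following property. Let $\mathcal G$ be the $\sqrt N\times\sqrt N$ grid with $N\ge N_0$, and let $\varepsilon\le\varepsilon_0$. Given $Q$ and $\Lambda$, let $n$ be sufficiently large. Then every correct time-driven $(Q,\Lambda)$-protocol, with probability at least $1/6$, schedules at least $c\,\varepsilon^{-2}N^{1-\kappa}$ transmissions for some node.

*Proof:* We lay the chain along a random walk that visits no node often, yet is unlikely to be a subsequence of any short schedule. The underlying fact is that a word containing all permutations of an alphabet has quadratic length [19]. We prove a probabilistic version of it and apply it at several scales.

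*The objective.* Let $a\le1$, and let $i_1,\dots,i_K$ be a walk in the grid that visits each node at most $a^{-2}$ times. Put

$$\tilde H=a^2\sum_{t=1}^K\Bigl[\omega_t(z/a)+B\bigl(2-\theta(z_t/a)\bigr)\Bigr].$$

For $t\ge2$, assign the summand containing $\omega_t$ to the edge $\{i_{t-1},i_t\}$. Assign each remaining summand to the node that owns its variable.

Each resulting term is a sum of $O(a^{-2})$ nonnegative summands of size $O(a^2)$. In the variables $z$, it has $O(a^{-2})$ nonzero partial derivatives, each of size $O(a)$, and a tridiagonal Hessian with bounded entries. Hence $H=\tilde H/C_1$ satisfies Assumption 1 for an absolute constant $C_1$.

Take $a=2C_1\varepsilon$. Lemma 2, with $\lambda=\pi_t=1$, shows that every $\varepsilon$-stationary state has $|z_K|>a$. Apply Lemma 1 with $b=a/2$; since $K\le Na^{-2}$, one dimension $n$ serves for all walks. We conclude that, for every such walk,

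$$\Pr(\text{the schedule contains }i_1,\dots,i_{K-1}\text{ as a subsequence})\ge\tfrac7{12}. \tag{11}$$

Here the schedule is written as a word, with the senders of each slot listed in a fixed order.

*The walk.* Fix $r\ge1$ with $2^{-r}\le\kappa$. Let $\ell_0$ be the largest multiple of 4 with $\ell_0^{2^r}\le\sqrt N$, and put $\ell_k=\ell_{k-1}^2$. For large $N$ we have $\ell_r\ge\sqrt N/2$.

A square of *level* $k$ has side $\ell_k$. For $k\ge1$, it is tiled by $\ell_k$ squares of level $k-1$. The lower left corners of the level-0 squares are called *terminals*. A level-$k$ square has $T_k=(\ell_k/\ell_0)^2$ terminals, and $T_r\ge N^{1-\kappa}/4$.

We define a random *tour* of a square, which starts and ends at its lower left corner. At level 0, it consists of that corner alone. At level $k\ge1$, choose a uniformly random sequence of $\ell_k/2$ distinct subsquares. Go to the corner of each in turn and perform an independent tour of it, and finally return.

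The connecting routes are as follows. Index the subsquares by $(u,u')\in\{0,\dots,\ell_{k-1}-1\}^2$, with $u$ the horizontal position. Give subsquare $(u,u')$ the private column $u\ell_{k-1}+u'$ and the private row $u'\ell_{k-1}+u$. Both pass through it, and different subsquares get different rows and columns. The route from $A$ to $A'$ has four straight segments:

1. inside $A$, from its corner to its private row;
2. along that row to the private column of $A'$;
3. along that column to the bottom row of $A'$;
4. inside $A'$, to its corner.

Each subsquare is the origin of at most two routes and the destination of at most two. A node therefore lies on at most two segments of each kind, and so on at most eight segments per level.

The walk consists of $J=\lfloor1/(10ra^2)\rfloor$ independent tours of one level-$r$ square, each followed by a visit to a neighbor of its corner. It visits each node at most $J(8r+2)\le a^{-2}$ times. For small $\varepsilon_0$, we have $J\ge1/(20ra^2)$.

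*Short schedules miss the walk.* The *word* of a tour lists the terminals of its level-0 tours in order. Put $X_k=T_k^2/32^k$. Consider any infinite sequence of terminals of a level-$k$ square in which each appears infinitely often. We claim that, with probability at least $1/2$, its shortest prefix containing the word of a random tour as a subsequence has length at least $X_k$.

The claim is clear for $k=0$. For $k\ge1$, match the word greedily, one subsquare at a time, and condition on the past. At least $\ell_k/2$ subsquares are unused. Rank them by the position at which their terminals will have appeared $\lceil X_{k-1}\rceil$ more times, earliest first.

With probability at least $1/2$, the next subsquare has rank at least $\ell_k/4$. Given that subsquare, the induction hypothesis shows that, with probability at least $1/2$, matching its word passes at least $\lceil X_{k-1}\rceil$ of its terminals. When both events occur, the match also passes that many terminals of every subsquare of lower rank. It then advances by at least $\ell_kX_{k-1}/4$ positions.

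The number of such advances stochastically dominates a binomial variable with parameters $\ell_k/2$ and $1/4$. The mean $\ell_k/8$ of this variable is an integer, and is therefore a median [20]. Thus, with probability at least $1/2$, the prefix has length at least $\ell_k^2X_{k-1}/32=X_k$. This proves the claim.

Now fix a schedule in which every node transmits fewer than $M=JT_r/(2\cdot32^r)$ times. Delete all nonterminals from it. Fewer than $JX_r/2$ symbols remain; extend them to an infinite sequence by cycling through the terminals. Apply the claim to the $J$ tours in turn. With probability at least $1/2$, at least $J/2$ of them each use $X_r$ or more symbols. So this schedule contains $i_1,\dots,i_{K-1}$ with probability at most $1/2$.

Let $\zeta$ be the probability that the protocol schedules at least $M$ transmissions for some node. Averaging (11) over the walk gives $\frac7{12}\le\zeta+\frac12(1-\zeta)$, so $\zeta\ge\frac16$. Finally, $M\ge c\,\varepsilon^{-2}N^{1-\kappa}$, with $c$ depending only on $r$. ■

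## V. Event-Driven Coverage Control

### A. Problem Formulation

We use the coverage model of [21], with the exponential sensing law of the simulations in [2] and no obstacles. Sensor positions $s_i\in\mathbb R^2$ are unconstrained. After scaling, the event density is an integrable function $R:\mathbb R^2\to[0,1]$, and sensor $i$ detects an event at $x$ with probability $p(x,s_i)=e^{-\|x-s_i\|}$. Maximizing coverage is the same as minimizing

$$H(\mathbf s)=\int R(x)\,\mu(x,\mathbf s)\,dx,\qquad\mu(x,\mathbf s)=\prod_{j}\bigl(1-p(x,s_j)\bigr).$$

Write $\mu_i$ for the product with the factor $j=i$ omitted. Then

$$\nabla_iH(\mathbf s)=-\int R(x)\,\mu_i(x,\mathbf s)\,\nabla_{s_i}p(x,s_i)\,dx .$$

As in [2, Sec. III], a broadcast reaches all sensors with negligible delay, and a sensor attains its new position before the next update event. Any subset of the sensors may update at a given event, and each sensor updates infinitely often. We count the broadcasts that a sensor originates.

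### B. A Bound for Every Sensor

Theorem 1 does not apply, for two reasons. Arbitrarily many sensors may overlap. Also, a sensor may drift and so draw on an ever larger region. The product form of $\mu$ will remove the first difficulty. To remove the second, we attach each sensor to its initial position $c_i=s_i(0)$ by a weak tether, in the spirit of Ekeland's principle [22], and send it back if it strays too far. Put

$$T(u)=\frac\varepsilon2\left(\sqrt{1+\|u\|^2}-1\right),\qquad\delta=\frac\varepsilon{500},\qquad\rho=\frac{60}\varepsilon .$$

At an update event, sensor $i$ evaluates

$$g_i=\nabla_iH(\mathbf s)+\nabla T(s_i-c_i).$$

If $\|g_i\|\le\varepsilon/2$, it does nothing. Otherwise it takes the step (4), resets $s_i$ to $c_i$ if now $\|s_i-c_i\|\ge\rho$, and broadcasts the resulting position.

*Theorem 4:* In the model of Section V-A, let $0<\varepsilon\le1$. For every $N$, $R$ and initial placement, this scheme stops at an $\varepsilon$-stationary state of $H$. Every sensor broadcasts at most $C\varepsilon^{-4}$ times and travels at most $C\varepsilon^{-3}$, where $C$ is an absolute constant.

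*Proof:* We first show that

$$|\mu_i(x,\mathbf s)-\mu_i(x,\tilde{\mathbf s})|\le\delta\quad\text{if }\|s_j-\tilde s_j\|\le\delta\text{ for all }j. \tag{12}$$

Along the segment from $\mathbf s$ to $\tilde{\mathbf s}$, each $p_j=p(x,s_j)$ changes at rate at most $\delta p_j$. So $\mu_i$ changes at rate at most

$$\delta\sum_{j\ne i}p_j\prod_{k\ne i,j}(1-p_k).$$

The sum is the probability that exactly one sensor other than $i$ detects the event. It is at most 1, which proves (12).

Fix a sensor $o$. Put $\gamma=\varepsilon/1000$ and $w(x)=e^{-\gamma\|x-c_o\|}$, and let

$$U(\mathbf s)=\int w(x)R(x)\mu(x,\mathbf s)\,dx+\sum_jw(c_j)\,T(s_j-c_j).$$

Then $U\ge0$ and $U(\mathbf s(0))\le2\pi/\gamma^2$. Consider an update event at state $\mathbf s$. We apply its steps one at a time, and then its resets one at a time.

*Steps.* Let sensor $i$ take the step $u$, with $\|u\|=\delta$, from the intermediate state $\tilde{\mathbf s}$. Then $\tilde s_i=s_i$ and $\|s_i-c_i\|<\rho$, and (12) applies. Divided by $w(s_i)$, the change in the integral is

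$$-\int\frac{w(x)}{w(s_i)}\,R(x)\,\mu_i(x,\tilde{\mathbf s})\,\bigl[p(x,s_i+u)-p(x,s_i)\bigr]\,dx .$$

Write $r=\|x-s_i\|$, so that $e^{-\gamma r}\le w(x)/w(s_i)\le e^{\gamma r}$. Three successive replacements turn this expression into $\langle u,\nabla_iH(\mathbf s)\rangle$.

1. Replace the bracket by $\langle u,\nabla_{s_i}p\rangle$. At distance $r'$ from $x$, the Hessian of $p(x,\cdot)$ has norm at most $e^{-r'}(1+1/r')$, and along the step $e^{\gamma r}\le e^{(r'+1)/2}$. Taylor's formula holds for almost every $x$, and bounds the error by
$$\tfrac12\delta^2\sqrt e\int_0^\infty e^{-r'/2}(1+1/r')\,2\pi r'\,dr'\le32\delta^2 .$$
2. Replace $w(x)/w(s_i)$ by 1. Since $e^{\gamma r}-1\le\gamma re^{r/2}$, the error is at most
$$\gamma\delta\int_0^\infty re^{-r/2}\,2\pi r\,dr\le101\gamma\delta .$$
3. Replace $\tilde{\mathbf s}$ by $\mathbf s$. By (12), the error is at most $2\pi\delta^2$.

The tether changes by at most $\langle u,\nabla T(s_i-c_i)\rangle+\delta^2/4$, and by at most $\varepsilon\delta/2$ in absolute value. Moreover, $|w(c_i)/w(s_i)-1|\le e^{\gamma\rho}-1\le0.07$. Altogether, $U$ changes by at most

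$$w(s_i)\left(-\delta\|g_i\|+40\delta^2+101\gamma\delta+0.035\,\varepsilon\delta\right)\le-\tfrac14w(s_i)\,\varepsilon\delta . \tag{13}$$

*Resets.* At a reset, $\rho\le\|s_i-c_i\|\le\rho+1$. Moving the sensor to $c_i$ raises $\mu(x,\cdot)$ by at most $p(x,s_i)$. The integral therefore rises by at most

$$w(s_i)\int_0^\infty e^{-r/2}\,2\pi r\,dr\le8\pi e^{0.061}w(c_i)<27\,w(c_i).$$

The tether term falls by at least $w(c_i)\,\varepsilon(\rho-1)/2>29\,w(c_i)$. So a reset never increases $U$.

*Counting.* Sensor $o$ takes its steps at points where $w\ge e^{-0.06}$. By (13), each of them lowers $U$ by at least $\varepsilon\delta/5$, and nothing raises $U$. The number of its steps, and hence of its broadcasts, is at most

$$\frac{10\pi}{\gamma^2\varepsilon\delta}=O(\varepsilon^{-4}).$$

A return trip is no longer than the path taken since the previous one. The distance traveled is thus at most $2\delta$ times the number of steps.

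Since $o$ was arbitrary, all motion eventually stops. Then $\|g_i\|\le\varepsilon/2$ for every $i$. As $\|\nabla T\|\le\varepsilon/2$, we obtain $\|\nabla_iH\|\le\varepsilon$. ■

## VI. Conclusion

For smooth objectives with bounded local interactions, the number of transmissions that a node needs is governed by the volume of the network around it, discounted at a rate proportional to the accuracy. A threshold scheme achieves this at every node under arbitrary finite delays. In the high-dimensional query model of Section IV, no protocol improves on it except in the constants of (2). In that model, a lifetime independent of network size is possible at all accuracies exactly under subexponential growth, and on square grids it cannot be obtained with time-driven communication.

Several questions remain open. The two discount rates in (2) differ by a constant factor, which affects the exponent of $N$ on graphs of exponential growth. We have not treated unbounded interaction forces. For coverage, our constants are large, and we have proved no matching lower bound. Theorem 4 also does not cover obstacles, delays, or the cost of relaying broadcasts.
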